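# The Price of Combining One, Two and Three Bartlett Spectral Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely a spectral density estimator can match the risk of the best linear combination of $s$ Bartlett estimators whose bandwidths are chosen freely from $1,\dots,b$. The data are $n$ observations of a stationary Gaussian series whose spectral density is bounded above and below and has half a derivative in $L_2$, and $n^\varepsilon\le b\le n^{1/2}$. The smallest possible remainder in a sharp oracle inequality has order $1/n$ for $s=1$, $(\log\log b)/n$ for $s=2$, and $s\log(eb/s)/n$ for $3\le s\le b$. It has order $1/n$ for the two-parameter family of flat-top trapezoids, and $(\log\log b)/n$ for convex combinations of any fixed number $s\ge2$ of Bartlett estimators.

Keywords: Aggregation, Lag windows, Minimax lower bounds, Spectral analysis

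## Introduction

Let $X_1,\dots,X_n$ come from a centered stationary Gaussian series with autocovariance $\gamma$ and spectral density $p$. For a fixed $K\ge2$, we assume that $p$ belongs to

$$\mathcal P:=\Big\{p:\ K^{-1}\le 2\pi p\le K,\ \ \sum_{k\ge1}k\gamma(k)^2\le K\Big\}.$$

The risk of an estimator $\tilde p$ is $R_n(\tilde p,p):=E\int_{-\pi}^{\pi}(\tilde p-p)^2$. A window is a function $w$ on $[0,b]$, and it defines the estimator

$$\hat p_w(\lambda):=\frac1{2\pi}\sum_{|k|<b}w(|k|)\hat\gamma(k)e^{-ik\lambda},\qquad \hat\gamma(k):=\frac1n\sum_{i=1}^{n-|k|}X_iX_{i+|k|}.$$

For a family $\mathcal W$ of windows, the best remainder in an oracle inequality with leading constant one is

$$\Delta(\mathcal W):=\inf_{\tilde p}\sup_{p\in\mathcal P}\Big\{R_n(\tilde p,p)-\inf_{w\in\mathcal W}R_n(\hat p_w,p)\Big\},$$

where $\tilde p$ ranges over all estimators.

Chang and Politis (2014) proposed aggregating lag window estimators by sample splitting. Under moment and mixing conditions, they gave a remainder of order $bM/n$ for $M$ candidates of bandwidth at most $b$. In their simulations, two Bartlett windows could combine into the flat-top trapezoid of Politis and Romano (1995). They advised using only two components in moderate samples, and raised the possibility of a remainder logarithmic in $M$. The bandwidths of those few components still have to be chosen, so we ask what it costs to compete with the best choice.

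Let $B_j(x):=(1-x/j)_+$ be the Bartlett window. Write $\mathcal W_s$ for the linear combinations, and $\mathcal C_s$ for the convex combinations, of at most $s$ of $B_1,\dots,B_b$. Let $\mathcal T$ consist of the trapezoids

$$T_{u,v}(x):=\min\{1,(v-x)_+/(v-u)\},\qquad v\in\{1,\dots,b\},\quad u\in[0,v-1].$$

Those with integer $u$ lie in $\mathcal W_2$. For fixed $\varepsilon>0$, $n^\varepsilon\le b\le n^{1/2}$ and $n$ large, we prove

$$n\Delta(\mathcal W_s)\asymp\begin{cases}1,&s=1,\\ \log\log b,&s=2,\\ s\log(eb/s),&3\le s\le b,\end{cases}\tag{1}$$

$$n\Delta(\mathcal T)\asymp1,\qquad n\Delta(\mathcal C_s)\asymp\log\log b\quad\text{for each fixed }s\ge2.\tag{2}$$

Rigollet and Tsybakov (2011) obtained the rate $s\log(eM/s)/n$ for sparse aggregation of worst-case deterministic dictionaries in regression. Bellec (2018) and Peng (2026) treated worst-case families of affine estimators, and Butucea et al. (2017) aggregated fixed spectral densities under Kullback–Leibler loss. In the Gaussian mean model, Bellec and Yang (2020) improved on Kneip (1994) by showing that a union of $q$ totally ordered families of smoothers costs $O(1+\log q)$ noise variances. Our case $s=1$ is a spectral counterpart of their theorem. However, $\mathcal T$ and $\mathcal W_2$ contain on the order of $b$ pairwise incomparable windows, so even in that model their bound gives only $\log b$ for these families.

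The closest precedent for the jump between $s=2$ and $s=3$ is due to Shen, Han and Han (2020), following Gao, Han and Zhang (2020). For linear spline regression, they showed that the minimax risk passes from an iterated logarithm to a logarithm at the third free knot, and that convexity removes this transition. Their theorem suggested the form of (1) and (2), but does not imply them. Here the spline multiplies an arbitrary signal, so the relevant norm has unknown and highly irregular weights. Moreover, the oracle pays for its own variance and must keep $w(0)$ near one, so different lower bound constructions are needed.

Section 1 gives the procedure and the upper bounds, Section 2 gives the lower bounds, and Section 3 concludes. Throughout, $n^\varepsilon\le b\le n^{1/2}$ and $n\ge n_0(K,\varepsilon)$. The positive constants $c,C$ depend only on $K$ and $\varepsilon$ unless stated otherwise.

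## 1. Theoretical Results

### 1.1. Aggregation Procedure

Put $y_0:=\sqrt{n/2}\,\hat\gamma(0)$ and $y_k:=\sqrt n\,\hat\gamma(k)$ for $k\ge1$, and define $\theta_k$ from $\gamma$ in the same way. Vectors are indexed by $0\le k<b$ and multiplied coordinatewise, $w_k:=w(k)$, and $|\cdot|$ is the Euclidean norm. Let

$$m_k:=Ey_k=(1-k/n)\theta_k,\quad \sigma_k^2:=\operatorname{Var}y_k,\quad \mu_k:=Ey_k^2,\quad \rho(f)^2:=\sum_k\mu_kf_k^2 .$$

By Parseval's identity,

$$\pi nR_n(\hat p_w,p)=\sum_{k<b}e_k(w_k)+\sum_{k\ge b}\theta_k^2,\qquad e_k(a):=(am_k-\theta_k)^2+a^2\sigma_k^2.\tag{3}$$

We use $Q$-aggregation (Dai, Rigollet and Zhang, 2012; Bellec, 2018), with the noise level estimated by $\hat V:=\sum_{|k|<b}\hat\gamma(k)^2$. Let $\mathcal V$ be a family of windows with values in $[0,2]$. For a probability measure $\nu$ on its closure in $\mathbb R^b$, put $w^\nu:=\int w\,d\nu$. Let $\hat\nu$ minimize

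$$\tfrac12|w^\nu y-y|^2+\tfrac12\int|wy-y|^2\,d\nu(w)+2\hat V\sum_kw^\nu_k.\tag{4}$$

The aggregate is $\hat p^{\mathcal V}:=\hat p_{\hat w}$, where $\hat w:=w^{\hat\nu}$. It is a linear combination of the $b$ Bartlett estimators, and it requires neither sample splitting nor knowledge of $K$.

Since $\mathcal W_s$ is unbounded, we aggregate over a substitute. Write $\bar w:=\min(1,w_+)$, and define:

- $\mathcal V_1:=\mathcal T$;
- $\mathcal V_2$, the continuous piecewise linear functions $[0,b]\to[0,2]$ with at most two real knots;
- $\mathcal V_s:=\{\bar w:w\in\mathcal W_s\}$ for $s\ge3$. Its members have at most $3s$ knots.

### 1.2. Performance Bounds

All statements in this subsection hold uniformly over $p\in\mathcal P$. Let $\Sigma$ be the covariance matrix of $X=(X_1,\dots,X_n)$. Its eigenvalues lie in $[1/K,K]$.

**Lemma 1.1.** *For $k<b$ we have $c\le\sigma_k^2\le\|\Sigma\|^2$ and $c\le\mu_k\le Cn$. Moreover, $|m-\theta|^2\le C$ and $E\sum_{k<b}(\hat V-\sigma_k^2)^2\le C$.*

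**Proof:** We have $y_k=X^\top M_kX$ for a symmetric $M_k$ with $2\|M_k\|_F^2=1-k/n$, and $\sigma_k^2=2\|\Sigma^{1/2}M_k\Sigma^{1/2}\|_F^2$. This gives the first two claims. Also, $|m-\theta|^2=n^{-1}\sum_{k<b}k^2\gamma(k)^2\le Kb/n$.

Let $V:=\sum_{h\in\mathbb Z}\gamma(h)^2$. For $k\ge1$,

$$\sigma_k^2=\sum_h\Big(1-\frac{k+|h|}n\Big)_+\{\gamma(h)^2+\gamma(h+k)\gamma(h-k)\}=V+(\gamma*\gamma)(2k)+O(k/n),$$

because $\sum_h(1+|h|)\gamma(h)^2\le C$. The sequence $\gamma*\gamma$ consists of the Fourier coefficients of $(2\pi p)^2\le K^2$. Hence $\sum_{k<b}(\sigma_k^2-V)^2\le C$.

Finally, $|\hat V^{1/2}-V^{1/2}|\le\eta$, where $\eta^2:=\frac2n(|y-\theta|^2+\sum_{k\ge b}\theta_k^2)$. The Gaussian quadratic forms $y_k-m_k$ have bounded fourth moments, so $(E\eta^4)^{1/2}\le C(b/n+1/b)\le C/b$. Thus $E(\hat V-V)^2\le C/b$. □

**Lemma 1.2.** *For every $s$, $\ \inf_{w\in\mathcal V_s}R_n(\hat p_w,p)\le\inf_{w\in\mathcal W_s}R_n(\hat p_w,p)+C/n$.*

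**Proof:** We have $e_k(0)\le e_k(a)$ for $a<0$, and $e_k(1)\le e_k(a)+(m_k-\theta_k)^2$ for $a>1$. Replacing $w$ by $\bar w$ therefore raises (3) by at most $C$. This settles $s\ge3$.

Next let $\delta:=1-\bar w(0)$, and suppose that $\bar w\le w'\le\min(1,\bar w+\delta)$ and $w'(0)=1$. Passing from $\bar w$ to $w'$ increases no squared bias, and removes the squared bias $\delta^2\theta_0^2$ at lag zero. The change in (3) is therefore at most

$$Cb\delta-cn\delta^2\le Cb^2/n\le C.\tag{5}$$

For $s=1$, let $w=aB_j$. If $a\ge1$, then $\bar w$ agrees at the integers with a member of $\mathcal T$. If $a<1$, apply (5) with $w'=B_j$.

For $s=2$, let $w$ have bandwidths $i<j$. If $w(0)\notin[0,2]$, then $e_0(w_0)\ge cn$. In that case $T_{b-1,b}$ is better, since $\sum_{k<b}e_k(1)\le Cb$. Now let $w(0)\in[0,2]$. If $w(i)\le1$, then $w_+\in\mathcal V_2$. If $w(i)>1$, apply (5) to the trapezoid $w'$ that equals $1$ on $[0,i]$ and $\bar w$ on $[i,b]$. □

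The stochastic error will be expressed through the linear forms

$$S_1(f):=\sum_kf_k(y_k^2-\mu_k),\qquad S_2(f):=\sum_kf_km_k(y_k-m_k).$$

**Lemma 1.3.** *There is an event $\Omega$ with $P(\Omega^c)\le e^{-\sqrt n}$ such that, for all $f\in\mathbb R^b$, $x\ge1$ and $i=1,2$,*

$$P\big(\Omega\cap\{|S_i(f)|>C(\sqrt x\,\rho(f)+x|f|_\infty)\}\big)\le e^{-x}.$$

**Proof:** Write $X=\Sigma^{1/2}Z$ with $Z$ standard normal, and extend $X$ by zeros. Define the seminorm $\Lambda(Z):=n^{-1/2}\sup_u|u*X|$, where $u$ ranges over unit vectors supported in $(-b,b)$.

For fixed $u$, the variable $n^{-1/2}|u*X|$ has second moment at most $K$ and is $\sqrt{2bK/n}$-Lipschitz in $Z$. Gaussian concentration and a $\frac12$-net of the sphere give

$$P(\Lambda>2\sqrt K+2z)\le5^{2b}e^{-z^2n/(4bK)}.$$

Since $n/b\ge\sqrt n\ge b$, the convex set $\Omega:=\{\Lambda\le C_0\}$ has the required probability when $C_0$ is large.

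For $a\in\mathbb R^b$ we have $\langle a,y\rangle=n^{-1/2}\langle X,u*X\rangle$, where $u_0=a_0/\sqrt2$ and $u_{\pm k}=a_k/2$. The gradient of this expression in $Z$ has norm at most $C|a|\Lambda$. So $Z\mapsto y$ is $C$-Lipschitz on $\Omega$. Composing it with the Euclidean projection onto $\Omega$ gives a $C$-Lipschitz map $y'$ on $\mathbb R^n$ that equals $y$ on $\Omega$.

We have $|y'_k|\le C\sqrt n$ and $Ey_k^4\le Cn^2$. The first two moments of $y_k$ and $y'_k$ therefore differ by $O(ne^{-\sqrt n/2})$. Replacing $y$ by $y'$ and recentering changes $S_i(f)$ on $\Omega$ by at most $C|f|_\infty$.

After this replacement, $S_2(f)$ is $C\rho(f)$-Lipschitz, and Gaussian concentration applies. For $S_1$ we use the inequality

$$\|\phi-E\phi\|_{L_x}\le C\sqrt x\,\|\nabla\phi\|_{L_x},\qquad x\ge1,$$

valid for Lipschitz functions of $Z$ (Pisier, 1986). For $\phi=\sum f_ky_k'^2$ we have $|\nabla\phi|\le C|fy'|$. The variable $|fy'|$ is $C|f|_\infty$-Lipschitz with mean at most $C\rho(f)$, so its $L_x$ norm is at most $C(\rho(f)+\sqrt x|f|_\infty)$. Markov's inequality finishes the proof. □

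Now fix $w^*\in\mathcal V$, and write $d=w-w^*$ for $w\in\mathcal V$. The derivative of (4) at $\hat\nu$ toward the point mass at $w^*$ is nonnegative. As in Bellec (2018, Proposition 3.2), expanding the squares in this condition gives

$$|\hat wy-\theta|^2-|w^*y-\theta|^2\le\int\Big\{2\langle y-\theta,dy\rangle-2\hat V\sum_kd_k-\tfrac12|dy|^2\Big\}\,d\hat\nu .$$

Use the bounds

$$2\langle m-\theta,dy\rangle\le\tfrac14|dy|^2+4|m-\theta|^2,\qquad 2\sum_kd_k(\sigma_k^2-\hat V)\le\tfrac18\rho(d)^2+C\sum_k(\sigma_k^2-\hat V)^2 .$$

With $G(d):=S_1(2d-d^2/4)-2S_2(d)$, Lemma 1.1 then yields

$$\pi n\{R_n(\hat p^{\mathcal V},p)-R_n(\hat p_{w^*},p)\}\le C+E\Big[1_\Omega\sup_{w\in\mathcal V}\{G(d)-\rho(d)^2/8\}\Big].\tag{6}$$

The contribution of $\Omega^c$ has been absorbed into $C$, because $\sup|G(d)|$ has $L_2$ norm at most $Cbn$.

We bound (6) through local envelopes, a device used by Giné and Koltchinskii (2006). Put

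$$\mathcal D_R:=\{d\in\mathcal V-w^*:\rho(d)\le R\},\qquad F_R(k):=\sup_{d\in\mathcal D_R}|d_k| .$$

**Lemma 1.4.** *Let the members of $\mathcal V$ be continuous and piecewise linear with at most $s$ knots. Suppose that $\rho(F_R)\le HR^5$ for all $R\ge1$, where $H\ge2$. Then the right side of (6) is at most $C_s\log H$.*

**Proof:** Constants here may depend on $s$. The subgraphs of the windows are unions of $s+1$ intersections of three half-planes. Hence $\mathcal V$, and with it $\mathcal V-w^*$, is a VC-subgraph class of index bounded in terms of $s$.

In $L_2$ of any finite measure, such a class with envelope $F$ has an $\eta\|F\|$-net of size at most $(2/\eta)^{D_0}$ for $0<\eta\le1$, where $D_0$ depends only on the index (van der Vaart and Wellner, 1996, Theorem 2.6.7). So for some $D=D(s)\ge1$ and all $i,j\ge0$, the set $\mathcal D_{2^j}$ contains a $2^{-i}$-net $\mathcal N_{ij}$ for $\rho$ of size at most $(H2^{i+j})^D$.

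For $x\ge1$ put $x_{ij}:=x+3D(\log H+i+j)$. We apply Lemma 1.3 with a union bound, using $|d|_\infty\le2$ and $|f|_\infty\le C\rho(f)$. On $\Omega$, outside an event of probability $Ce^{-x}$, we have for all $i,j$

$$|G(d)|\le C(2^j\sqrt{x_{0j}}+x_{0j})\qquad(d\in\mathcal N_{0j}),$$

$$|G(d)-G(d')|\le Cx_{ij}\,\rho(d-d')\qquad(d\in\mathcal N_{ij},\ d'\in\mathcal N_{i+1,j}).$$

Summing along successive approximations extends the first bound to all $d\in\mathcal D_{2^j}$. Given $d$, choose the least such $j$, so that $j\le2^j\le1+2\rho(d)$. Then $G(d)-\rho(d)^2/8\le C(x+\log H)$. Integrating over $x$ proves the lemma. □

**Theorem 1.5.** *$\Delta(\mathcal T)\le C/n$ and $\Delta(\mathcal W_1)\le C/n$. Both bounds are attained by $\hat p^{\mathcal T}$.*

**Proof:** By Lemmas 1.2 and 1.4, it suffices to show that $\rho(F_R)\le CR^5$. Let $w=T_{u,v}$ and $w^*=T_{u^*,v^*}$ have ramp lengths $h=v-u$ and $h^*=v^*-u^*$, both at least one. Suppose that $\rho(d)\le R$.

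At least $h/2-1$ lags have $w_k\in[\frac14,\frac34]$, and at most $h^*+1$ lags have $w_k^*\notin\{0,1\}$. Hence $h/2-h^*-2\le16|d|^2\le CR^2$. The same holds with $w$ and $w^*$ exchanged, so

$$\beta:=h^*/h\in[1/Q,Q],\qquad Q:=CR^2.$$

Change variables to $x=(k-u^*)/h^*$. We treat $x\le\frac12$; the other half is symmetric under reflection and $w\mapsto1-w$. Here $1-w^*=x_+$ and $1-w=\min\{1,(\alpha+\beta x)_+\}$, where $\alpha=(u^*-u)/h$.

On $x\le0$, $|d|$ is within a factor $Q$ of $\min\{1,(x+\alpha/\beta)_+\}$. These functions are totally ordered by $\alpha/\beta$, so this part of $F_R$ has norm at most $Q^2R$.

On $0<x\le\frac12$, $-d$ is the affine function $\delta(x):=\alpha+(\beta-1)x$ truncated to $[-x,1-x]$. If $\alpha\ge0$, then $\delta\ge-x$, and we put $\tau(x)=1-x$. If $\alpha<0$, then $\delta\le Qx$, and we put $\tau(x)=x$. In each case,

$$\min(|\delta|,\tau)\le|d|\le Q\min(|\delta|,\tau).$$

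Fix one of the two cases. The functions $\delta$ that occur form a bounded set in a two-dimensional space. Choose $\delta_1,\delta_2$ in its closure with the largest absolute determinant; if the set spans at most a line, take both to be a longest element. By Cramer's rule, every $\delta$ in the set satisfies $|\delta|\le|\delta_1|+|\delta_2|$ pointwise. Therefore

$$|d|\le Q\{\min(|\delta_1|,\tau)+\min(|\delta_2|,\tau)\},$$

and the right side has norm at most $2QR$ on this range. Altogether $\rho(F_R)\le CQ^2R\le CR^5$. □

**Theorem 1.6.** *$\Delta(\mathcal W_2)\le C(\log\log b)/n$ and $\Delta(\mathcal C_s)\le C_s(\log\log b)/n$. The bounds are attained by $\hat p^{\mathcal V_2}$ and $\hat p^{\mathcal C_s}$, respectively.*

**Proof:** Let $I$ be one of the at most $s+1$ intervals on which $w^*$ is affine. On $I$, the function $d$ has at most two knots in the first case and is convex in the second. A lag $k\in I$ divides $I$ into two closed sides.

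*Claim: there is an affine $\ell$ with $\ell(k)=d(k)$ and $|\ell|\le|d|$ on one whole side.*

If $d(k)=0$, take $\ell=0$. Otherwise it is enough to treat $g=\pm d$, with the sign chosen so that $g(k)>0$. Either $g$ is concave on one side, or it is convex on $I$. This is clear when $d$ is convex. When there are two knots, concavity can fail on both sides only if each side contains one convex knot.

If $g$ is convex on $I$, then $g\ge g(k)$ on one side, and the constant $g(k)$ works. Suppose instead that $g$ is concave on one side. If $g\ge0$ there, take the chord over that side. If not, take the line $\ell$ through $(k,g(k))$ and the zero $z$ of $g$ on that side. Concavity gives $0\le\ell\le g$ between $z$ and $k$, and $g\le\ell\le0$ beyond $z$. This proves the claim.

For lags $k\in I$, put $z_k:=(1,k)^\top$ and $\Gamma_k:=\sum_{l\in I,\,l\le k}\mu_lz_lz_l^\top$. By the Cauchy–Schwarz inequality, every affine $\ell$ satisfies

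$$\mu_k\ell(k)^2\le h_k^-\sum_{l\in I,\,l\le k}\mu_l\ell(l)^2,$$

where $h_k^-:=1$ for the first two lags in $I$, and otherwise

$$h_k^-:=\mu_kz_k^\top\Gamma_k^{-1}z_k=1-\frac{\det\Gamma_{k-1}}{\det\Gamma_k}\le\log\frac{\det\Gamma_k}{\det\Gamma_{k-1}}.$$

These logarithms telescope, as in Lai and Wei (1982). By Lemma 1.1 the determinants lie between $c$ and $n^C$, so $\sum_kh_k^-\le C\log n$.

Define $h_k^+$ in the same way from the right. The claim gives $\mu_kF_R(k)^2\le R^2(h_k^-+h_k^+)$. Summing over $k$ and $I$,

$$\rho(F_R)^2\le C(s+1)R^2\log n .$$

Since $\log\log n\asymp\log\log b$, Lemmas 1.4 and 1.2 complete the proof. □

**Theorem 1.7.** *For $3\le s\le b$, $\ \Delta(\mathcal W_s)\le Cs\log(eb/s)/n$. The bound is attained by $\hat p^{\mathcal V_s}$.*

**Proof:** The vectors $d$ and $2d-d^2/4$ are piecewise quadratic on a partition of the lags with at most $6s$ cuts. They therefore lie in one of at most $(eb/s)^{6s}$ linear spaces, each of dimension at most $18s+3$.

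For $x\ge1$ let $x':=x+Cs\log(eb/s)$. In each space, take a $\frac12$-net of size at most $5^{18s+3}$ of the unit sphere of the norm $\sqrt{x'}\rho(f)+x'|f|_\infty$. Apply Lemma 1.3 at level $x'$ to all the net points, and use the linearity of $S_1$ and $S_2$. On $\Omega$, outside an event of probability $2e^{-x}$, every $d$ satisfies

$$G(d)\le C(\sqrt{x'}\rho(d)+x')\le\rho(d)^2/8+Cx'.$$

Now use (6) and Lemma 1.2. □

## 2. Lower Bounds

For $\vartheta=(\theta_1,\dots,\theta_{b-1})$, let $P_\vartheta$ be the Gaussian law with $\gamma(0)=1$, $\gamma(k)=\theta_k/\sqrt n$ for $1\le k<b$, and no further autocovariances. Its covariance matrix is $I+A_\vartheta$, where

$$\|A_\vartheta\|\le\kappa:=2n^{-1/2}\sum_{k\ge1}|\theta_k|,\qquad \tfrac12\operatorname{tr}(A_\vartheta A_{\vartheta'})=\sum_{k\ge1}(1-k/n)\theta_k\theta_k'.$$

We only use vectors with $\kappa\le\frac12$ and $|\vartheta|^2\le\sqrt n$, so the spectral density is in $\mathcal P$. Put $t:=\lfloor\min(b/2,n^{1/8})\rfloor$, and note that $\log t\asymp\log b$. We need three standard facts.

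**(a)** Let $L_\vartheta:=dP_\vartheta/dP_0$. If $\vartheta,\vartheta'$ are supported on lags at most $t$ and have entries bounded by $3$ in absolute value, then

$$E_0L_\vartheta L_{\vartheta'}=\det(I-A_\vartheta A_{\vartheta'})^{-1/2}=\exp\{\langle\vartheta,\vartheta'\rangle+O(t^3/n)\}.$$

The first equality is a Gaussian integral. For the second, expand the logarithm; the terms after the trace total at most $\|A_\vartheta A_{\vartheta'}\|_F^2\le Ct^3/n$.

**(b)** The Fisher information for $\theta_k$ is $\frac12\operatorname{tr}\{(\Sigma^{-1}\partial_k\Sigma)^2\}\le(1-\kappa)^{-2}$. Consider a $C^1$ prior density with compact support and Fisher information $\mathcal J$. The van Trees inequality bounds the Bayes squared error below by $1/(\mathcal I+\mathcal J)$, where $\mathcal I$ is the largest information of the model on that support (Gill and Levit, 1995).

**(c)** The Kullback–Leibler divergence between $P_\vartheta$ and $P_{\vartheta'}$ is at most $C\|A_\vartheta-A_{\vartheta'}\|_F^2\le 2C|\vartheta-\vartheta'|^2$. In a block of $h\ge16$ lags, let one uniformly chosen coordinate equal $\sqrt{c_0\log h}$ and the rest vanish. We call this a *spike*. Fix the coordinates outside the block. For a small absolute constant $c_0$, the $h$ resulting laws have pairwise divergences at most $\frac14\log h$. By Fano's inequality, any guess of the position is then wrong with probability at least $\frac12$. So every estimator has Bayes squared error at least $c\log h$ on the block.

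In each proof below, $\tilde p$ is an arbitrary estimator, and $r\ge0$ bounds $\pi n$ times its excess risk over the family in question, uniformly on $\mathcal P$. All risks are multiplied by $\pi n$. By Bessel's inequality, the risk of $\tilde p$ is then at least $\sum_{k<b}E(\tilde\theta_k-\theta_k)^2$, where the $\tilde\theta_k$ are its normalized cosine coefficients.

**Theorem 2.1.** *$\Delta(\{B_1,B_2\})\ge c/n$. Hence the same bound holds for $\mathcal W_1$ and $\mathcal T$.*

**Proof:** Consider white noise with $|\gamma(0)-1|\le n^{-1/4}$. The information for $\theta_0$ is $1+o(1)$, and the range of $\theta_0$ has length tending to infinity. By the van Trees inequality, some such $\gamma(0)$ has $E(\tilde\theta_0-\theta_0)^2\ge1-o(1)$. The window $B_1$ has risk $1+o(1)$ there, so $E\tilde\theta_1^2\le r+o(1)$.

Keep this $\gamma(0)$ and set $\theta_1=2$. By (a), after rescaling, the likelihood ratio has bounded second moment. So $|E\tilde\theta_1|\le C\sqrt{r+o(1)}$ under the new law. The risk of $\tilde p$ is then at least $4-C\sqrt{r+o(1)}$, while $B_2$ has risk $9/4+o(1)$. Hence $r\ge c$. □

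The next proof combines a multiscale prior, of the kind used in adaptive testing (Spokoiny, 1996), with the constrained risk idea of Brown and Low (1996).

**Theorem 2.2.** *$\Delta(\mathcal C_2)\ge c(\log\log b)/n$. Hence the same bound holds for $\mathcal W_2$ and for every $\mathcal C_s$ with $s\ge2$.*

**Proof:** Let $N:=\lfloor\log_4t\rfloor$. Draw an integer $i$ uniformly from $(N/2,N]$, and put $j:=4^i$ and $a:=(j^{-1}\log N)^{1/4}\le1$. Let $\theta_1,\dots,\theta_j$ equal $\pm a$ with independent fair signs, and let the other coordinates vanish.

Consider the window $w=(1-q)B_1+qB_{2j}$ with $q:=a^2/24$. We have $e_k(w_k)=\theta_k^2-2w_km_k\theta_k+w_k^2\mu_k$. For $1\le k\le j$, $w_k\ge q/2$ and $m_k\theta_k\ge a^2/2$. For all $k\ge1$, $w_k\le q$ and $\mu_k\le3$. The risk of $w$ is therefore at most

$$C+|\vartheta|^2-\tfrac12jqa^2+6jq^2=C+|\vartheta|^2-\tfrac1{96}\log N.\tag{7}$$

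At $\vartheta=0$ the window $B_1$ has risk one, so $E_0|\tilde\vartheta|^2\le r+1$. Let $Y$ be the prior average of $\vartheta L_\vartheta$. The Bayes risk of $\tilde p$ is at least

$$E|\vartheta|^2-2E_0\langle\tilde\vartheta,Y\rangle\ge E|\vartheta|^2-2\sqrt{(r+1)E_0|Y|^2}.\tag{8}$$

Let $\vartheta'$ be an independent draw from the prior, with index $i'$, and put $S:=\langle\vartheta,\vartheta'\rangle$. By (a) and $|S|\le t$,

$$E_0|Y|^2\le E[Se^S]+Ct^4n^{-1}Ee^S.$$

Given $i$ and $i'$, $S$ is a multiple of a sum of independent signs, and its variance is $\omega=2^{-|i-i'|}\log N$. From $\cosh x\le e^{x^2/2}$ and $x\tanh x\le x^2$, we get $Ee^S\le e^{\omega/2}\le\sqrt N$ and $E[Se^S]\le\omega\sqrt N$ conditionally. Averaging over $i$ and $i'$,

$$E_0|Y|^2\le\frac{6\log N}{\sqrt N}+C\sqrt{N/n}=o(1).$$

Comparing (7) with (8) gives $r\ge\frac1{96}\log N-C-o(1)\sqrt{r+1}$. Since $\log N\asymp\log\log b$, the result follows. □

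Three Bartlett windows can isolate a single lag $J\ge2$. At the integers,

$$(J-1)B_{J-1}-2JB_J+(J+1)B_{J+1}=1_{\{J\}}.\tag{9}$$

This window is useless on its own, because it discards $\hat\gamma(0)$, and with $s=3$ there is no spare bandwidth to restore that lag. We can, however, add $B_{J-1}$. We therefore place the spike behind a random signal for which $B_{J-1}$ is Bayes up to an *additive constant*, for many values of $J$ at once. Choosing a prior that makes a given filter nearly Bayes goes back to Pinsker (1980).

**Theorem 2.3.** *For $3\le s\le b$, $\ \Delta(\mathcal W_s)\ge cs\log(eb/s)/n$.*

**Proof:** *The case $s=3$.* Let $U_1,\dots,U_{t-1}$ be independent, with density proportional to $(1-u^2/t)_+^{(t-3)/2}$. Beta integrals show that this density has variance one and Fisher information

$$\frac{(t-2)(t-3)}{t(t-5)}=1+O(t^{-2}).$$

For $1\le k<t$, put

$$\theta_k:=\tau_kU_k,\qquad \tau_k^2:=\frac tk-1,\qquad g_k:=\frac{\tau_k^2}{1+\tau_k^2}=1-\frac kt .$$

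Independently, place a spike at $J\in\{t+1,\dots,t+h\}$, where $h:=\lfloor\sqrt t\rfloor$. All other coordinates vanish. There are at most $t$ nonzero coordinates, each bounded by $t$. So $|\vartheta|^2\le t^3$ and $t\kappa\le2t^3/\sqrt n=o(1)$.

Apply (b) to each $\theta_k$ with $1\le k<t$, conditionally on the other coordinates. This gives

$$E(\tilde\theta_k-\theta_k)^2\ge g_k(1-Ct^2/\sqrt n-Ct^{-2}).$$

Apply (c) to the spike, conditionally on the $U_k$. Together, these show that the Bayes risk of $\tilde p$ is at least

$$\sum_{k=1}^{t-1}g_k-o(1)+c\log h.\tag{10}$$

The oracle may use $w=JB_{J-1}-2JB_J+(J+1)B_{J+1}$, which equals $B_{J-1}+1_{\{J\}}$ by (9). For $0\le a\le1$, Lemma 1.1 gives

$$e_k(a)\le(1-a)^2\theta_k^2+a^2+2k\theta_k^2/n+3\kappa .$$

The last two terms total $o(1)$ over $1\le k\le J$. For $1\le k<t$, the first two have prior mean

$$(1-w_k)^2\tau_k^2+w_k^2=g_k+\frac tk(w_k-g_k)^2.$$

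Since $0\le w_k-g_k\le kh/t^2$, their sum exceeds $\sum g_k$ by at most $h^2/t\le1$. The lags $t\le k<J$ contribute at most $h(h/t)^2\le1$. Lags $0$ and $J$ contribute $O(1)$, and later lags contribute nothing. The average oracle risk is thus at most $\sum g_k+C$. Comparison with (10) gives $r\ge c\log h-C\ge c'\log b$.

*The case $s\ge4$.* For a small constant $c_1$, let

$$q:=\min\{\lfloor(s-1)/3\rfloor,\lfloor c_1b\rfloor\},\qquad h:=\lfloor(b-2)/q\rfloor .$$

Take $q$ disjoint blocks of $h$ lags in $\{2,\dots,b-1\}$, and put an independent spike in each. If $c_1$ is small, then $h$ is large, $\kappa\le2\sqrt{c_0\log h}/h\le\frac12$, and $|\vartheta|^2\le b$.

By (9), the sum of $B_1$ and the indicators of the spike positions belongs to $\mathcal W_{3q+1}\subset\mathcal W_s$. Its risk is at most $Cq$. By (c), the Bayes risk of $\tilde p$ is at least $cq\log h$. For $c_1$ small enough, it follows that $r\ge\frac c2q\log h\ge c's\log(eb/s)$. □

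Theorems 1.5–1.7 and 2.1–2.3 together prove (1) and (2).

**Remark.** For fixed $s$, the lower bounds survive any polynomial mixing assumption. The processes used for $s\le3$ are Gaussian moving averages of order at most $2t$. For Gaussian processes, the maximal correlation between past and future equals the linear one (Kolmogorov and Rozanov, 1960), which here is $O(t^2/\sqrt n)$. Given $a>0$, replace $n^{1/8}$ in the definition of $t$ by a small enough power of $n$. The strong mixing coefficients then satisfy $\alpha(k)\le k^{-a}$ for all $k\ge1$, and only the constants in the proofs change.

## 3. Conclusions

For Gaussian series with spectral density in $\mathcal P$ and $n^\varepsilon\le b\le n^{1/2}$, we found the optimal order of the remainder for every number of Bartlett components. A remainder of order $(\log b)/n$ is attainable for each fixed $s$, and it can be improved exactly when $s\le2$. Tuning both parameters of a trapezoid costs only order $1/n$, whereas competing with all pairs of Bartlett windows costs an extra factor $\log\log b$. For fixed $s\ge3$, the further jump to $\log b$ disappears when the weights are convex.

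The upper bounds use Gaussianity, and we have not extended them to the moment and mixing conditions of Chang and Politis (2014). We also leave open the sharp constants, the growth of $\Delta(\mathcal C_s)$ with $s$, and efficient computation of the aggregate when $s$ is large.
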